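\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assume}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathrm{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\col}{\mathrm{col}}

\title{Model-Free Policy Iteration for Mean Field LQG Social Optimization: A Comparison Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorems of Xu, Wang and Shen for model-free mean field social control with multiplicative noise. The hypotheses are theirs: a semidefinite state weight, a definite input weight, observability, a stabilizing initial gain, and rank conditions on exact moment data. The proof never has to show that the iterates are stabilizing. First, observability forces every semidefinite supersolution of a policy evaluation equation to be definite. Moving along a ray to the boundary of the semidefinite cone turns this fact into a comparison principle, which makes the iteration well defined and monotone and identifies its limit. Then, a shift of the unknown reduces the indefinite Riccati equation to the same argument. The only result needed from stochastic analysis or control theory is It\^o's formula. Finally, an appendix removes observability when the stochastic Riccati equation is known to have a positive definite solution.
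\end{abstract}

\section{Introduction}
In linear quadratic Gaussian (LQG) mean field social control, many agents cooperate to minimize the sum of their costs. Xu, Wang and Shen \cite{XWS} showed that the gains of an asymptotically optimal decentralized policy can be learned from the trajectories of one agent, with all system matrices unknown. The purpose of this paper is to simplify the proof of that result.

\subsection{Social optimum and Riccati equations}
When the noise depends on the state and the input, the decentralized policy is determined by two algebraic Riccati equations (AREs) \cite{WZ}. A stochastic ARE gives the feedback gain. A second ARE, written in \cite{XWS} with an indefinite weight, gives the gain acting on the mean field. The main theorem of \cite{XWS}, Theorem 3.1, states that a least squares iteration converges to the solution of the first equation. Its companion, Theorem 3.2, treats the second. We prove both, under the same numbers.

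\subsection{Model-based and model-free policy iteration}
Policy iteration for AREs goes back to Kleinman \cite{Kl}. His proof shows by induction that every gain is stabilizing, and uses this to order the value matrices. Damm and Hinrichsen \cite{DH} extended the scheme to stochastic AREs through the spectral theory of resolvent positive operators. Jiang and Jiang \cite{JJ} implemented the deterministic iteration from data under a rank condition. Partially model-free stochastic versions with definite weights are given in \cite{LLPX,ZL}.

Recent work on indefinite weights follows the same plan. Both \cite{CWC} and the discrete-time paper \cite{GWW} establish stability of all iterates and rely on spectral properties of a Lyapunov operator. Order arguments on the semidefinite cone are used for discrete-time dynamic programming in \cite{Lee}.

\subsection{Motivation and contribution}
With a singular state weight, stability of the iterates is the hard step in Kleinman's plan. For this step, \cite{XWS} uses a stochastic Popov--Belevitch--Hautus test and a Lyapunov theorem for exactly observable systems \cite{ZC}. The proofs in \cite{XWS} also use the solvability theory of both AREs, a Lyapunov theorem from \cite{AZ}, the rank lemma of \cite{JJ}, and a separate eigenvector induction for the indefinite ARE. None of these is needed here. The simplifications are as follows.
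\begin{enumerate}
\item[1).] The induction carries a matrix inequality in place of stability. Policy improvement preserves this inequality by definition, and one comparison lemma draws all the required consequences from it.
\item[2).] One convergence argument covers both AREs, and also proves that their solutions exist.
\item[3).] Each regression is read as the vanishing of one quadratic form. This gives its consistency and its full column rank together.
\end{enumerate}
Several ingredients are classical. The ray argument is the continuity method for inverse-positive operators \cite{Schr}; see \cite{Schn} for the link between such operators and Lyapunov's theorem. Deducing monotone convergence from inverse positivity is standard for Newton's method \cite{Va}. Shifting a cost by the derivative of a quadratic function is as in \cite{Wi}, and item 3) condenses the argument of \cite{JJ,XWS}. Our contribution is to notice that the definition of exact observability is just what the ray argument requires, so that stability theory can be bypassed.

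Section \ref{sec2} sets up the problem, Section \ref{sec3} contains the complete proof, and Section \ref{sec4} concludes. Appendix \ref{app} gives an extension that the proof does not use.

\subsection{Notations}
$\mathbb{S}^n$ is the space of real symmetric $n\times n$ matrices with the semidefinite order. We write $\|x\|_X^2=x^\T Xx$ for every $X\in\mathbb{S}^n$, definite or not. The vector $\hat x$ lists the products $x_ix_j$, $i\le j$, in lexicographic order. The vector $\bar X$ lists the corresponding entries of $X$, with the off-diagonal ones doubled. The vector $\col(Y)$ stacks the columns of $Y$, and $[a;b]$ stacks $a$ on $b$. Thus
\[
\hat x^\T\bar X=\|x\|_X^2,\qquad (x\otimes u)^\T\col(Y)=u^\T Yx .
\]

\section{Problem Description and Preliminaries}\label{sec2}
Each of $N$ agents follows a copy of
\begin{equation}\label{sys}
\dd x=(Ax+Bu)\,\dd t+(Cx+Du)\,\dd w,\qquad x\in\mathbb{R}^n,\ u\in\mathbb{R}^m,
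\end{equation}
driven by its own scalar Brownian motion. With $x_{(N)}$ the average state, the social cost is
\[
\sum_{i=1}^N E\int_0^\infty\big(\|x_i-\Gamma x_{(N)}\|_Q^2+\|u_i\|_R^2\big)\dd t,\qquad Q\ge0,\quad R>0 .
\]
A \emph{trajectory of a gain} $F\in\mathbb{R}^{m\times n}$ is a solution $y$ of \eqref{sys} with input $-Fy$ and a deterministic initial state $y_0$.

\begin{definition}
A gain is a \emph{stabilizer} if all its trajectories satisfy $E\|y(t)\|^2\to0$.
\end{definition}

\begin{definition}\label{obs}
$[A,C;G]$ is \emph{exactly observable} if there is $T_0\geq 0$ such that a solution of \eqref{sys} with deterministic $x(0)$, and with $u=0$ and $Gx=0$ almost surely on $[0,T_0]$, must have $x(0)=0$. For $C=0$ this is observability of $(A,G)$.
\end{definition}

We use the following standing assumptions of \cite{XWS}.
\begin{enumerate}
\item[(A1)] Initial states are square integrable and independent of the noise.
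\item[(A2)] System \eqref{sys} has a stabilizer.
\item[(A3)] $[A,C;\sqrt Q]$ is exactly observable and $(A,\sqrt Q(I-\Gamma))$ is observable.
\end{enumerate}
Set $Q_\Gamma=Q-(I-\Gamma)^\T Q(I-\Gamma)$. The two AREs are
\begin{gather}
A^\T P+PA+C^\T PC+Q-K^\T\Upsilon K=0,\label{are1}\\
(A-BK)^\T S+S(A-BK)-SB\Upsilon^{-1}B^\T S-Q_\Gamma=0,\label{are2}
\end{gather}
where $\Upsilon=R+D^\T PD$ and $K=\Upsilon^{-1}(B^\T P+D^\T PC)$. One seeks the positive definite solution $P$ and the maximal solution $S$, which dominates every symmetric solution of \eqref{are2}. The decentralized policy of \cite{WZ,XWS} is $u_i=-Kx_i-K_s\bar x$, where $K_s=\Upsilon^{-1}B^\T S$ and $\bar x$ is the mean field state.

For $X\in\mathbb{S}^n$ define
\begin{align*}
g_X(x,u)&=2x^\T X(Ax+Bu)+\|Cx+Du\|_X^2,\\
\cL_FX&=(A-BF)^\T X+X(A-BF)+(C-DF)^\T X(C-DF),
\end{align*}
so that $g_X(x,-Fx)=x^\T(\cL_FX)x$. Inputs are progressively measurable and mean square integrable on bounded intervals. It\^o's formula then reads
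\begin{equation}\label{ito}
E\|x(t')\|_X^2-E\|x(t)\|_X^2=E\int_t^{t'}g_X(x,u)\,\dd\tau .
\end{equation}

\section{Convergence of the Model-free Design}\label{sec3}
We first study policy iteration for a general nonnegative cost. We then show that each least squares iteration is an instance of it.

\subsection{Model-based policy iteration}\label{sec31}
Let $q(x,u)\ge0$ be a quadratic form with $q(0,u)>0$ for $u\ne0$. Call $q$ \emph{observable} if
\[
E\int_0^\infty q(y,-Fy)\,\dd t\in(0,\infty]
\]
for every gain $F$ and each of its trajectories with $y_0\neq0$. This holds whenever
\begin{equation}\label{suff}
q(x,u)\ge\|Gx\|^2+\|u\|_R^2\quad\text{with $[A,C;G]$ exactly observable}.
\end{equation}
Indeed, if the integral vanishes, then $Gy$ and the input $-Fy$ vanish by continuity of paths, and Definition \ref{obs} gives $y_0=0$.

Put $h_X=g_X+q$, and let $H_F(X)\in\mathbb{S}^n$ be the matrix of the form $x\mapsto h_X(x,-Fx)$. Then
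\[
H_F(X)=\cL_FX+H_F(0),\qquad H_F(0)\ge0 .
\]
Suppose that $h_X(0,\cdot)$ is positive definite, as it is when $X\ge0$ or $D=0$. Then $h_X(x,\cdot)$ has a unique minimizer $-\cK(X)x$, the matrix $\cK(X)$ is continuous in $X$, and
\begin{equation}\label{min}
H_{\cK(X)}(X)\le H_F(X)\quad\text{for every }F.
\end{equation}
We call such an $X$ a \emph{Riccati solution} if $H_{\cK(X)}(X)=0$.

\begin{definition}
A \emph{certificate} for a gain $F$ is a matrix $V\ge0$ with $H_F(V)\le0$.
\end{definition}

Every stabilizer $F$ has a certificate, namely its cost matrix. To see this, note that \eqref{ito} gives $E\|y(t)\|_X^2=y_0^\T(e^{t\cL_F}X)y_0$. So the matrix exponential $e^{t\cL_F}$ preserves semidefiniteness and tends to zero, necessarily at an exponential rate. Hence $V=\int_0^\infty e^{t\cL_F}H_F(0)\,\dd t$ satisfies $V\ge0$ and $H_F(V)=0$.

\begin{lemma}[Comparison]\label{comp}
Let $q$ be observable and let $F$ have a certificate. Then, for $M\in\mathbb{S}^n$, $\cL_FM\le0$ implies $M\ge0$. Consequently $\cL_F$ is invertible on $\mathbb{S}^n$, and
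\begin{equation}\label{order}
H_F(X)\le H_F(X')\quad\Longrightarrow\quad X\ge X'.
\end{equation}
\end{lemma}

\begin{proof}
Every certificate $V$ is positive definite, because for $y_0\ne0$ and large $t$, \eqref{ito} gives
\[
\|y_0\|_V^2\ge E\|y(t)\|_V^2+E\int_0^tq(y,-Fy)\,\dd\tau>0 .
\]
Suppose $\cL_FM\le0$ but $M\not\ge0$. There is a largest $s\ge0$ with $V+sM\ge0$, and this matrix is singular. Yet it is a certificate, since $H_F(V+sM)=H_F(V)+s\cL_FM\le0$. This contradiction proves the first claim. Applying it to $\pm M$ shows that $\cL_F$ is injective, hence invertible. Taking $M=X-X'$ gives \eqref{order}.
\end{proof}

\begin{lemma}\label{pi}
Let $q$ be observable and let $F_0$ have a certificate. Then each step of
\begin{equation}\label{iter}
H_{F_{k-1}}(X_k)=0,\qquad F_k=\cK(X_k),\qquad k\ge1,
\end{equation}
has exactly one solution, and the following hold.
\begin{enumerate}
\item[1).] $X_k$ decreases to a Riccati solution $X_*\ge0$ that dominates all Riccati solutions, and $F_k\to\cK(X_*)$.
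\item[2).] $X_*$ is the only positive semidefinite Riccati solution, and $X_*>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1). Suppose $F_{k-1}$ has a certificate. By Lemma \ref{comp}, $X_k$ exists, is unique, and dominates every $X$ with $H_{F_{k-1}}(X)\ge0$. This includes $X=0$ and, by \eqref{min}, every Riccati solution. Again by \eqref{min}, $H_{F_k}(X_k)\le0$. So $X_k$ is a certificate for $F_k$, the induction continues, and \eqref{order} gives $X_k\ge X_{k+1}$. Thus $X_k$ has a limit $X_*\ge0$, which is a Riccati solution by continuity in \eqref{iter}.

2). A Riccati solution $X\ge0$ is a certificate for $F=\cK(X)$, and so it is positive definite. By \eqref{min}, $H_F(X)=0\le H_F(X_*)$. Hence $X\ge X_*$ by \eqref{order}, and $X=X_*$ by 1).
\end{proof}

\subsection{Gain matrix approximation with unknown dynamics}
Fix the state and input $(x,u)$ of one agent, sampling times $t_1,\dots,t_l$, and $T>0$. For a scalar or column-valued function $f$, let $\cI[f]$ and $\Delta[f]$ be the matrices with $j$-th rows
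\[
E\int_{t_j}^{t_j+T}f(x,u)^\T\dd\tau\qquad\text{and}\qquad E\big[f(x(t_j+T))-f(x(t_j))\big]^\T .
\]
In this notation \eqref{ito} becomes $\Delta[\hat x]\bar X=\cI[g_X]$. The first iteration of \cite{XWS} is
\begin{equation}\label{ls1}
[\bar P_k;\col(\tilde K_k);\bar\Lambda_k]=(\Psi_{k-1}^\T\Psi_{k-1})^{-1}\Psi_{k-1}^\T\Xi_{k-1},\qquad K_k=(R+\Lambda_k)^{-1}\tilde K_k,
\end{equation}
where, with $F=K_{k-1}$,
\[
\Psi_{k-1}=\Big[\Delta[\hat x],\ -2\cI[x\otimes(u+Fx)],\ \cI[\widehat{Fx}-\hat u]\Big],\qquad
\Xi_{k-1}=-\cI\big[\|x\|_Q^2+\|Fx\|_R^2\big].
\]

\begin{assume}\label{r1}
$\mathrm{rank}\big[\cI[x\otimes x],\ \cI[x\otimes u],\ \cI[\hat u]\big]=\frac n2(n+1)+mn+\frac m2(m+1)$.
\end{assume}

The columns are the images under $\cI$ of the quadratic monomials in $(x,u)$, and the right side counts the distinct monomials. So the assumption says that $\cI$ is injective on quadratic forms.

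\begin{theorem}\label{t1}
Let $[A,C;\sqrt Q]$ be exactly observable, let Assumption \ref{r1} hold, and let $K_0$ be a stabilizer. Then \eqref{are1} has a unique positive definite solution $P$, all inverses in \eqref{ls1} exist, and
\begin{enumerate}
\item[1).] $\lim_{k\to\infty}P_k=P$;
\item[2).] $\lim_{k\to\infty}(R+\Lambda_k)^{-1}\tilde K_k=K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $q=\|x\|_Q^2+\|u\|_R^2$, which is observable by \eqref{suff}. Then
\[
\cK(X)=(R+D^\T XD)^{-1}(B^\T X+D^\T XC),
\]
and $H_{\cK(X)}(X)=0$ is \eqref{are1}. Lemma \ref{pi} applies with $F_0=K_0$. It remains to show by induction that \eqref{ls1} reproduces \eqref{iter}.

Let $F=K_{k-1}=F_{k-1}$, and let $\theta=[\bar X;\col(Y);\bar Z]$ be arbitrary. By \eqref{ito}, $\Psi_{k-1}\theta-\Xi_{k-1}=\cI[r]$, where
\[
r(x,u)=g_X(x,u)-2(u+Fx)^\T Yx-\|u\|_Z^2+\|Fx\|_Z^2+q(x,-Fx).
\]
By Assumption \ref{r1}, $\cI[r]=0$ if and only if $r=0$. This means that $r$ does not depend on $u$ and vanishes at $u=-Fx$, that is,
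\[
Z=D^\T XD,\qquad Y=B^\T X+D^\T XC,\qquad H_F(X)=0 .
\]
By Lemma \ref{pi} these equations have exactly one solution, and in it $X=X_k\ge0$. So $\Psi_{k-1}$ has full column rank and \eqref{ls1} returns that solution. Hence $P_k=X_k$, $R+\Lambda_k>0$ and $K_k=F_k$.
\end{proof}

The second iteration uses the means $(Ex,Eu)$, which solve the noise-free system $\dot x=Ax+Bu$. Let $\bar\cI$ and $\bar\Delta$ be defined as $\cI$ and $\Delta$, with $(Ex,Eu)$ in place of $(x,u)$. As in \cite[Theorem 3.2]{XWS}, the exact $K$ and $\Upsilon$ are used. The iteration is\footnote{In the formula printed in \cite{XWS}, a transpose and an inverse are interchanged. We use the intended least squares formula.}
\begin{equation}\label{ls2}
[\bar S_k;\col(K_s^k)]=(\Phi_{k-1}^\T\Phi_{k-1})^{-1}\Phi_{k-1}^\T\Theta_{k-1},
\end{equation}
where, with $F=K+K_s^{k-1}$,
\[
\Phi_{k-1}=\Big[\bar\Delta[\hat x],\ -2\bar\cI[x\otimes\Upsilon(u+Fx)]\Big],\qquad
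\Theta_{k-1}=-\bar\cI\big[\|K_s^{k-1}x\|_\Upsilon^2-\|x\|_{Q_\Gamma}^2\big].
\]

\begin{assume}\label{r2}
$\mathrm{rank}\big[\bar\cI[x\otimes x],\ \bar\cI[x\otimes u]\big]=\frac n2(n+1)+mn$.
\end{assume}

Equivalently, $\bar\cI$ is injective on the quadratic forms that have no term of degree two in $u$.

\begin{theorem}\label{t2}
Let (A3) and Assumption \ref{r2} hold, let $P>0$ solve \eqref{are1}, and let $K_s^0=0$. Then \eqref{are2} has a maximal solution $S$, all inverses in \eqref{ls2} exist, and
\begin{enumerate}
\item[1).] $\lim_{k\to\infty}S_k=S$;
\item[2).] $\lim_{k\to\infty}K_s^k=K_s$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Section \ref{sec31} to the noise-free system with the cost
\[
\tilde q(x,u)=\|(I-\Gamma)x\|_Q^2+\|u\|_R^2+\|Cx+Du\|_P^2,
\]
and mark the resulting objects with a tilde. This cost is observable by (A3) and \eqref{suff}. For the cost in Theorem \ref{t1}, equation \eqref{are1} says that $h_P=\|u+Kx\|_\Upsilon^2$. Therefore
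\begin{equation}\label{shift}
\tilde h_{P+X}(x,u)=2x^\T X(Ax+Bu)+\|u+Kx\|_\Upsilon^2-\|x\|_{Q_\Gamma}^2 .
\end{equation}
Minimizing over $u$ shows that $\tilde\cK(P+X)=K+\Upsilon^{-1}B^\T X$, and that $P+X$ is a Riccati solution exactly when $X$ solves \eqref{are2}.

In the first problem $P$ is a certificate for $K$, so Lemma \ref{comp} gives $V\ge0$ with $\cL_KV=-\tilde H_K(0)$. Then $\tilde H_K(V)=-(C-DK)^\T V(C-DK)\le0$. Thus Lemma \ref{pi} applies to the present problem with $F_0=K$. It gives a maximal solution $S$ of \eqref{are2}, with $X_k-P\to S$ and $F_k-K\to K_s$.

Now let $F=K+K_s^{k-1}=F_{k-1}$ and $\theta=[\bar X;\col(Y)]$. Then $\Phi_{k-1}\theta-\Theta_{k-1}=\bar\cI[r]$, where
\[
r(x,u)=2x^\T X(Ax+Bu)-2(u+Fx)^\T\Upsilon Yx+\|K_s^{k-1}x\|_\Upsilon^2-\|x\|_{Q_\Gamma}^2 .
\]
As before, by Assumption \ref{r2} and \eqref{shift}, $\bar\cI[r]=0$ if and only if $\Upsilon Y=B^\T X$ and $\tilde H_F(P+X)=0$. The only solution is $X=X_k-P$, $Y=F_k-K$. So $\Phi_{k-1}$ has full column rank, and by induction $(S_k,K_s^k)=(X_k-P,F_k-K)$.
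\end{proof}

\begin{remark}
Stability of the iterates and of their limit can be read off afterwards. If $F$ is as in Lemma \ref{comp}, then $W=-\cL_F^{-1}I\ge0$, and \eqref{ito} gives $\frac{\dd}{\dd t}E\|y\|_W^2=-E\|y\|^2$. This forces $W>0$, and then exponential decay of $E\|y\|^2$.
\end{remark}

\section{Conclusion}\label{sec4}
Under the hypotheses of \cite{XWS}, both model-free iterations converge for one reason: no certificate lies on the boundary of the semidefinite cone. This gives a comparison principle, and the rank conditions transfer its consequences to the data. As in \cite{XWS}, the theorems concern exact expectations. The error caused by finitely many sample paths is not analyzed.

\appendix
\section{Convergence without observability}\label{app}
Assumption (A3) is a standing hypothesis of \cite{XWS} and is used in the proofs there, but it is not repeated in the two theorem statements. Those statements are true even without it.

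\begin{proposition}
Let (A2) hold and let $P>0$ solve \eqref{are1}. With the rank assumptions and initial gains of Theorems \ref{t1} and \ref{t2}, but with no observability assumption, \eqref{are2} has a maximal solution, and \eqref{ls1} and \eqref{ls2} are well defined and have the stated limits.
\end{proposition}

\begin{proof}
The regression arguments use only that each step of \eqref{iter} has a unique solution and that $X_k\geq0$. So it suffices to treat \eqref{iter}.

\emph{First iteration.} Let $q=\|x\|_Q^2+\|u\|_R^2$ and $q'=h_{P/2}=\frac12(q+h_P)$. We claim that $q'$ is observable. Along a trajectory $y$ of $F$ with zero $q'$-cost, $(y,-Fy)$ lies in the kernels of the nonnegative forms $q$ and $h_P$. So it lies in the kernel of the matrix of $g_P=h_P-q$. Let $\xi$ be the trajectory of a stabilizer with the same initial state and the same noise. By \eqref{ito} and its polarization,
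\[
E\|y(t)\|_P^2=\|y_0\|_P^2=E[y(t)^\T P\xi(t)].
\]
The last term tends to zero by the Cauchy--Schwarz inequality. Thus $y_0=0$, which proves the claim.

Replacing $q$ by $q'$ replaces $h_X$ by $h_{X+P/2}$. By Lemma \ref{pi} for $q'$, the matrices $P_k-P/2$ are well defined and decrease to the only positive semidefinite Riccati solution for $q'$, which is $P/2$. Hence $P_k\to P$ and $K_k\to K$.

\emph{Second iteration.} Call $F$ \emph{strict} if $\tilde\cL_FW<0$ for some $W\ge0$. A large multiple of $W$ is then a certificate for the observable cost $\|x\|^2+\|u\|^2$. So the conclusions of Lemma \ref{comp}, which do not depend on the cost, hold for $\tilde\cL_F$. The gain $K$ is strict: Lemma \ref{comp} for $q'$, with the certificate $P/2$, gives $W\ge0$ such that $\tilde\cL_KW\le\cL_KW=-I$.

Suppose $F_{k-1}$ is strict, with matrix $W$. Then $X_k$ exists and $X_k\ge0$. Put $J=F_{k-1}-F_k$. Completing the square gives $\tilde\cL_{F_k}X_k\le\tilde H_{F_k}(X_k)=-J^\T\Upsilon J$. So, for large $c$,
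\begin{align*}
\tilde\cL_{F_k}(W+cX_k)&\le\tilde\cL_{F_{k-1}}W+WBJ+J^\T B^\T W-cJ^\T\Upsilon J\\
&\le\tilde\cL_{F_{k-1}}W+c^{-1}WB\Upsilon^{-1}B^\T W<0 .
\end{align*}
Every $F_k$ is therefore strict. The proof of Lemma \ref{pi}, part 1), now applies, and this is the only part used in Theorem \ref{t2}.
\end{proof}

\end{document}
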